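\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\va}{{\mathbf a}}
\newcommand{\vb}{{\mathbf b}}
\newcommand{\vc}{{\mathbf c}}
\newcommand{\ve}{{\mathbf e}}
\newcommand{\vm}{{\mathbf m}}
\newcommand{\vq}{{\mathbf q}}
\newcommand{\vr}{{\mathbf r}}
\newcommand{\vt}{{\mathbf t}}
\newcommand{\vw}{{\mathbf w}}
\newcommand{\vx}{{\mathbf x}}
\newcommand{\vy}{{\mathbf y}}
\newcommand{\vz}{{\mathbf z}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}

\title{The Complexity of Unimodular Triangulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
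A unimodular triangulation of the normal fan certifies that a system of
linear inequalities is totally dual integral (TDI). O'Shea and Seb\H{o}
showed that integral set packing polytopes always have a regular one, and
asked whether its existence can be decided in polynomial time in general.
We prove that this problem is $\Sigma_2^p$-complete, and that without
regularity it is NEXP-complete, even for explicitly given TDI systems with
$0,\pm1$ coefficients. The same holds for unimodular triangulations of
$0$--$1$ polytopes given by their vertices. In particular, with no
complexity assumption, having a unimodular triangulation is neither in NP
nor in coNP. We also show that testing the TDI property is coNP-complete
for non-degenerate systems.
\end{abstract}

\maketitle

\section{Introduction}

Throughout, $A=[\va_1\cdots\va_n]\in\Z^{d\times n}$ has rank $d$, and
$A_\sigma$ consists of its columns with index in $\sigma\subseteq[n]$. A
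{\em representation} of $\vb\in\R^d$ is a vector $\vx\ge0$ with
$A\vx=\vb$, and $\cone(A)$ is the set of vectors that have one. A
{\em dependency} is a vector $C$ with $AC=0$; its positive and negative
parts are $C^+$ and $C^-$. A $d$-set $\beta\subseteq[n]$ is a {\em basis}
if $\det A_\beta\ne0$, and is {\em unimodular} if $\det A_\beta=\pm1$.

Let $\vc\in\R^n$ be such that $Q_\vc:=\{\vy:\vy A\le\vc\}$ is not empty.
The program $\textup{LP}_{A,\vc}(\vb)$ asks for a representation of $\vb$
minimizing $\vc\cdot\vx$. The system $\vy A\le\vc$ is {\em totally dual
integral} (TDI) if this program has an integer optimum for every integer
$\vb\in\cone(A)$. The sets $\sigma(\vy):=\{i:\vy\cdot\va_i=c_i\}$ with
$\vy\in Q_\vc$ are the {\em cells} of the {\em normal fan} $\Delta_\vc$.
Complementary slackness says that, for every cell $\sigma$,
\begin{equation}\label{eq:cs}
\begin{gathered}
\text{if $\vb\in\cone(A_\sigma)$, then the optima of
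$\textup{LP}_{A,\vc}(\vb)$ are}\\
\text{exactly the representations of $\vb$ supported in $\sigma$.}
\end{gathered}
\end{equation}

A {\em triangulation} of $A$ is a family $T$ of subsets of $[n]$, closed
under taking subsets, such that every $\vb\in\cone(A)$ has exactly one
representation $\vx_T(\vb)$ whose support belongs to $T$. This is the usual
notion \cite{drs}, and the maximal members of $T$ are bases. We call $T$
{\em unimodular} if these bases are; equivalently, if $\vx_T(\vb)$ is
integer whenever $\vb$ is. It is a {\em refinement} of $\Delta_\vc$ if each
of its members lies in a cell. It is {\em regular} if, for some $\vw$, the
vector $\vx_T(\vb)$ is always the unique optimum of
$\textup{LP}_{A,\vw}(\vb)$, that is, if $T=\Delta_\vw$. For this it
suffices that $\vx_T(\vb)$ be the unique lexicographic minimizer of a fixed
list of objectives $\vw_0,\vw_1,\dots,\vw_r$: only finitely many reduced
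costs have to be positive, so we can take $\vw=\sum\theta^i\vw_i$ with
$\theta>0$ small. Finally, $\Delta_\vc$ has a {\em unimodular cover} if
$\cone(A)$ is covered by the cones of unimodular bases that lie in cells.
Thus
\[
\begin{array}{c}\text{regular unimodular}\\ \text{refinement}\end{array}
\Rightarrow
\begin{array}{c}\text{unimodular}\\ \text{refinement}\end{array}
\Rightarrow
\begin{array}{c}\text{unimodular}\\ \text{cover}\end{array}
\Rightarrow\ \text{TDI}.
\]
For $\vc=0$ we speak of triangulations and covers of $A$ itself. Those of a
full-dimensional lattice polytope $P$ are obtained by taking as columns the
vectors $({\mathbf p},1)$, where ${\mathbf p}$ runs through the lattice
points of $P$.

None of these implications can be reversed \cite{oh,fz,bg}. For set
packing systems, however, O'Shea and Seb\H{o} \cite[Theorem 3.1]{os} proved
that all four properties are equivalent to perfection. Since perfection can
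be tested in polynomial time \cite{berge}, while the TDI property is
coNP-complete \cite{dfz,pap}, they suggested that unimodularity might be
what separates the two. They asked whether one can decide in polynomial
time if $\Delta_\vc$ is a unimodular triangulation
\cite[Problem 3.2]{os}, and if it has a regular unimodular refinement
\cite[Problem 3.3]{os}. The existence of unimodular triangulations is also
a basic question in commutative algebra and toric geometry; see the survey
\cite{hpps}.

Section~\ref{sec:nondeg} shows that the first problem is coNP-complete even
for systems known to be non-degenerate. Sections~\ref{sec:schemes}
and~\ref{sec:tdi} prove our main result, which in short is the following.

\medskip
\noindent{\bf Theorem~\ref{thm:main}} {\em Deciding whether $\Delta_\vc$
has a unimodular refinement is NEXP-complete, and deciding whether it has a
regular one is $\Sigma_2^p$-complete. This holds even for TDI systems with
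$0,\pm1$ coefficients and right hand side written in unary.}
\medskip

Here NEXP is nondeterministic time $2^{\mathrm{poly}}$, and all reductions
are polynomial time many-one reductions. Section~\ref{sec:poly} carries the
result over to polytopes.

\medskip
\noindent{\bf Theorem~\ref{thm:poly}} {\em For a $0$--$1$ polytope given by
the list of its vertices, having a unimodular triangulation is
NEXP-complete, and having a regular one is $\Sigma_2^p$-complete.}
\medskip

The inputs are not compressed: every inequality, or every lattice point, is
listed. It follows unconditionally that the polytopes with a unimodular
triangulation have no good characterization. This consequence and the upper
bounds are proved in Section~\ref{sec:computation}.

To our knowledge the complexity of these two existence problems had not
been determined. The closest earlier results, and the ideas we take from
them, are these.

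\begin{itemize}
\item[--] Recognizing integral polyhedra \cite{py90}, TDI systems
\cite{dfz} and Hilbert bases \cite{pap} is coNP-complete. As in this line
of work, our only source of non-unimodularity is an odd cycle in an
incidence matrix.
\item[--] In dimension three it is NP-complete to decide whether a
non-convex polyhedron can be triangulated \cite{rs}, and whether a convex
polytope has a small triangulation \cite{bdr}. Both proofs exploit
Sch\"onhardt's obstruction: cyclically chosen diagonals of a triangular
prism do not extend to a triangulation. Lemma~\ref{lem:sound} uses a form
of it.
\item[--] De Loera, Ferroni, Morales and Rambau \cite{dfmr} use the
integrality of $\vx_T(\vb)$ to translate the search for unimodular flag
triangulations into satisfiability. We use the same property to translate
in the opposite direction.
\end{itemize}

The reason for the exponential complexity is that a polytope with few
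facets can have exponentially many degenerate faces, each with a normal
cone that can be triangulated in two ways. A refinement of its normal fan
therefore contains an entire truth table. We construct a polytope in which
smaller faces impose prescribed clauses on this table, and nothing else
obstructs unimodularity. For a regular refinement the table consists of the
signs of a linear function, and the same construction gives
$\Sigma_2^p$-hardness.

\section{Non-degenerate Systems}\label{sec:nondeg}

A system is {\em non-degenerate} if the columns in each cell are linearly
independent. Then $\Delta_\vc$ is a triangulation and all optima are
unique, so the system is TDI exactly when $\Delta_\vc$ is unimodular.

\begin{theorem}\label{thm:nondeg}
Deciding whether $\Delta_\vc$ is a unimodular triangulation is
coNP-complete. It remains so for non-degenerate systems in which $A$ is a
$0,\pm1$ matrix, $\vc$ is an integer vector written in unary, and $Q_\vc$
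is a polytope. Hence testing such systems for the TDI property is
coNP-complete.
\end{theorem}

The first sentence alone already follows from the NP-completeness of
degeneracy for transportation problems with large numbers, see \cite{ckm}.
Those systems are all TDI, however, so they say nothing about the
recognition problem that motivated \cite[Problem 3.2]{os}. We prove the
theorem with two lemmas that will be needed again in
Section~\ref{sec:tdi}.

Let $N$ be a $0,\pm1$ matrix with rows $V$, columns $E$ and exactly two
nonzero entries per column. We regard a column as an {\em edge} joining two
{\em nodes}. It is an {\em arc} from $v$ to $v^*$ if it has $1$ at $v$ and
$-1$ at $v^*$, and it is {\em odd} if its two nonzero entries are equal. A
{\em bidirected system} has an inequality $(N\vy)_v\le h_v$ for each node,
a lower bound for each variable $y_e$, and a strictly larger upper bound
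for some variables. When it is written as $\vy A\le\vc$, we have $d=|E|$,
and the columns of $A$ are indexed by the nodes and the bounds.

At a point $\vy\in Q_\vc$, a node or bound is {\em tight} if it belongs to
$\sigma(\vy)$, and an edge is {\em free} if none of its bounds is tight. A
component of the graph of free edges is {\em closed} if all its nodes are
tight. Let $S(\vy)\subseteq V$ be the union of the closed components. The
first lemma is standard.

\begin{lemma}\label{lem:bidir}
\textup{(i)} The dependencies supported in $\sigma(\vy)$ correspond
bijectively, through their coordinates $\vt\in\R^V$ at the nodes, to the
vectors $\vt$ supported on tight nodes with $(\vt N)_e=0$ for all free $e$.
Every such $\vt$ vanishes outside $S(\vy)$.

\textup{(ii)} For a basis $\beta$, let $E_\beta$ be the set of edges with
no bound in $\beta$. If $\beta$ is not unimodular, then some component of
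$(V,E_\beta)$ has all its nodes in $\beta$ and contains a cycle through an
odd edge. If $\beta\subseteq\sigma(\vy)$, the node set of this component is
a union of closed components at $\vy$.
\end{lemma}

\begin{proof}
(i) The columns of the bounds are signed unit vectors. A non-free edge has
exactly one tight bound, whose coefficient must cancel $(\vt N)_e$. On a
free edge the condition makes the values of $\vt$ at the two ends equal if
the edge is an arc, and opposite if it is odd. So $|t_v|$ is constant on
each component of free edges.

(ii) Expanding along the unit vectors shows that $|\det A_\beta|$ is the
absolute determinant of the submatrix of $N$ with rows $V\cap\beta$ and
columns $E_\beta$. This submatrix has one block per component of
$(V,E_\beta)$, and the blocks must be square. So each component is either a
tree with exactly one node outside $\beta$, or has all its nodes in $\beta$
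and exactly one cycle. Blocks of the first kind have determinant $\pm1$, by
expansion at leaves. Hence there is one of the second kind, and its cycle
has an odd edge because a cycle of arcs is linearly dependent. The last
claim holds because free edges belong to $E_\beta$.
\end{proof}

Next we describe a device that makes a closed component select one element
from each of several sets. Some nodes are called {\em centers} and some
others {\em options}. The options are partitioned into {\em groups}. Each
group is attached to a center, and center $v$ has $q_v\ge1$ groups. Certain
pairs of options are {\em in conflict}, including all pairs within a group.

Fix positive integers $U$ and $L>2U$. For each option $s$ there is a
{\em feeder}, an arc from its center to $s$ with variable $y_s\ge0$ and no
upper bound. For each conflict $\{s,r\}$ there are quantities
$\tau_{sr},\tau_{rs}\ge0$ with sum $L$; one of them is taken as a variable,
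and its column is an arc between $s$ and $r$. Options meet no other edges.
The inequalities of an option $s$ and of a center $v$ are
\begin{equation}\label{eq:sel}
-y_s-\sum_r\tau_{sr}\le-U,
\qquad
\sum_{s\text{ attached to }v}y_s+g_v(\vy)\le q_vU.
\end{equation}
Here $g_v$ is an affine function of the remaining edges at $v$, and we
require that their bounds imply $|g_v|<U$.

\begin{lemma}\label{lem:sel}
Let $\vy\in Q_\vc$. No two options in $S(\vy)$ are in conflict, and each of
them lies in the same closed component as its center. If a center $v$
belongs to $S(\vy)$, then $g_v(\vy)=0$ and its closed component contains
exactly one option from each of its groups.
\end{lemma}

\begin{proof}
If $s$ is tight and in conflict with $r$, then $\tau_{sr}\le U$. Thus
$\tau_{rs}>U$ and $r$ is not tight. If moreover $s\in S(\vy)$, the edge
between $s$ and $r$ cannot be free, so $\tau_{sr}=0$. Therefore $y_s=U$,
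and the feeder of $s$ is free.

Let $v\in S(\vy)$. Every option of $v$ with a positive feeder lies in the
closed component of $v$, so its feeder equals $U$. If there are $q$ such
options, then $qU+g_v(\vy)=q_vU$. Since $|g_v|<U$, we get $q=q_v$ and
$g_v(\vy)=0$. No two of these options are in the same group.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nondeg}]
A vertex whose cell is not a unimodular basis certifies a negative answer.
For hardness, take $q$ nonempty groups of options with conflicts as above.
Deciding whether there is a conflict-free choice of one option per group is
NP-complete: use one group for the literals of each clause of a formula,
and put opposite literals in conflict.

Let $R$ be the number of options plus $4$, and put $U=3R-1$ and $L=6R$.
Attach all groups to one center $v$. Add a node $v'$, joined to $v$ by an
odd edge and an arc with variables $\lambda,\mu\in[0,R]$. Put
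$g_v=\lambda+\mu-q-2$, and give $v'$ the inequality $\lambda-\mu\le1$. The
polyhedron is bounded. It is not empty: set $\lambda=\mu=0$, split each
conflict evenly, and set $y_s=U$ for options without conflicts and $y_s=0$
for the others.

All bounds are multiples of $R$. Modulo $R$, the right hand side is $2$ at
$v$ and $1$ at every other node. Suppose that $\sigma(\vy)$ supports a
nonzero dependency. By Lemma~\ref{lem:bidir}(i), restricting to one closed
component $K$ and scaling gives a vector $\vt$ with entries $\pm1$ on $K$
and $0$ elsewhere such that $\vt N$ vanishes on the free edges. Then
$\sum_w t_wh_w=\vt N\vy\equiv0\pmod R$. The vector $\vt$ is constant on
$K\setminus\{v'\}$, and if $K$ contains $v'$ and another node, then it
contains $v$. So, up to sign, the sum is congruent to an integer between
$1$ and $R-1$. This contradiction shows that the system is non-degenerate.

If the cell of a vertex $\vy$ is not unimodular, then $v\in S(\vy)$ by
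Lemma~\ref{lem:bidir}(ii), and Lemma~\ref{lem:sel} gives a conflict-free
choice. Conversely, take such a choice. Put $y_s=U$ and $\tau_{sr}=0$ for
the chosen options $s$, set the other feeders to $0$, split the other
conflicts evenly, and put $\lambda=(q+3)/2$ and $\mu=(q+1)/2$. This point
$\vy$ is feasible, and $v$, $v'$ and the chosen options are tight. Their
columns in $A$ add up to $2\ve_\lambda$ plus a combination of columns of
tight bounds. Hence the integer vector $\ve_\lambda$ has a coefficient
$1/2$ in every basis containing $\sigma(\vy)$, and $\Delta_\vc$ is not
unimodular.
\end{proof}

\section{Schemes}\label{sec:schemes}

This section introduces the constraint problems that our normal fans will
encode. A {\em template} consists of finitely many {\em symbols} and
{\em rules}. A rule $k$ has a sign $\epsilon_k=\pm1$ and a {\em scope}
$(j_1,\dots,j_p)$ of $p\ge2$ distinct symbols. Some rules with $p=2$ and
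$\epsilon_k=-1$ may be designated as {\em forks}; all other rules are
{\em ordinary}. Two distinct symbols are {\em adjacent} if they lie in a
common scope. We require the following.
\begin{enumerate}
\item[(a)] Two distinct symbols lie in the scope of at most one rule.
\item[(b)] Every set of pairwise adjacent symbols lies in a scope.
\item[(c)] Every symbol is non-adjacent to some other symbol.
\end{enumerate}

A {\em scheme} on a template gives each symbol one or more groups of
options of its own, and specifies the conflicts among all the options. As
before, options in the same group are in conflict. A {\em label} of a
symbol $j$ is a conflict-free set containing one option from each group of
$j$. A tuple $(u_1,\dots,u_p)$ of labels of the symbols in a scope is
{\em compatible} if its union is conflict-free. Note that a scheme can have
exponentially many labels.

Suppose that a number $f_j(u)$ is assigned to each label $u$ of each symbol
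$j$. For a rule $k$ and a compatible tuple, write $f_i$ for $f_{j_i}(u_i)$.
The assignment is a {\em real solution} if we always have
\begin{equation}\label{eq:rule}
\epsilon_k(f_1+\dots+f_p)>0\ \text{ for ordinary $k$},
\qquad
f_1<|f_2|\ \text{ for a fork $k$}.
\end{equation}
It is {\em additive} if $f_j(u)=\sum_{s\in u}\alpha_s$ for some numbers
$\alpha_s$. It is a {\em sign solution} if all values are $\pm1$ and, for
every ordinary rule $k$ and compatible tuple, some $f_i$ equals
$\epsilon_k$. Forks impose nothing on sign solutions.

\begin{proposition}\label{prop:schemes}
\textup{(i)} For some fixed template it is NEXP-hard to decide whether a
scheme has a sign solution.

\textup{(ii)} Let $\Psi$ be a Boolean circuit. On some fixed template one
can construct in polynomial time a scheme that has a sign solution, has an
additive real solution if $\exists a\,\forall z\ \Psi(a,z)=0$, and has no
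real solution otherwise.
\end{proposition}

The sentences in (ii) form a $\Sigma_2^p$-complete problem \cite{stock}.
For (i) we use the theorem of Papadimitriou and Yannakakis \cite{py86} that
$3$-colorability is NEXP-complete for graphs on $\{0,1\}^\nu$ whose
adjacent pairs are the inputs accepted by a given circuit.

\begin{proof}
We first show that schemes can express a more convenient kind of system.
Its unknowns are functions on the set $W\subseteq\{0,1\}^\nu$ accepted by a
circuit $\Omega$. A {\em condition} consists of $p\ge2$ unknowns
$F^1,\dots,F^p$, not necessarily distinct, signs $\delta_1,\dots,\delta_p$,
and a circuit $\Phi$ whose accepted inputs have the form
$(u_1,\dots,u_p,z)$ with all $u_i\in W$. For real-valued unknowns it demands
that $\sum_i\delta_iF^i(u_i)>0$ for each accepted input. For $\pm1$-valued
unknowns it demands that some term $\delta_iF^i(u_i)$ equal $1$. In the
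real case we also allow one requirement $G(u)<|H(u)|$ for all $u\in W$,
where $G$ and $H$ are distinct unknowns. Every unknown is to occur in some
condition.

A circuit with gates of fan-in at most two defines groups as follows. Each
input wire has a group consisting of its two values. Each gate has a group
consisting of the correct assignments to its incoming and outgoing wires,
with output $1$ at the final gate. Options are in conflict if they give
different values to a wire. The labels then correspond to the accepted
inputs, and every affine function of the input bits is additive.

Make each unknown a symbol, with its own copy of the groups of $\Omega$.
For each term $\delta_iF^i(u_i)$ of each condition, let $\ell=2$ if
$\delta_i=1$ and $\ell=3$ otherwise. Put $X_0=F^i$, and add new symbols
$X_1,\dots,X_\ell$, each with a copy of the groups of $\Phi$. For
$1\le t\le\ell$ add an ordinary rule with scope $(X_{t-1},X_t)$ and sign
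$(-1)^{\ell-t+1}$. For each condition add a rule of sign $1$ whose scope
consists of the last symbols of its $p$ chains. The requirement on $G$ and
$H$ becomes a fork $(G,H)$. Options of adjacent symbols are in conflict if
they give different values to corresponding input wires, where the input of
$X_0$ corresponds to the part $u_i$ of the input of $X_1$.

Properties (a) and (c) are clear. No $X_t$ with $0<t<\ell$ lies in a
triangle of the adjacency graph, and hence no unknown does. Last symbols
are adjacent to each other only within a condition. This gives (b).

Fix an accepted input of $\Phi$, and let $Y_t$ be $(-1)^{\ell-t}$ times the
value of $X_t$ at the corresponding label. Then $Y_0=\delta_iF^i(u_i)$, and
$Y_\ell$ is the value of the last symbol. The rules of the chain say that
$Y_t<Y_{t-1}$ for real solutions, and that $Y_t\le Y_{t-1}$ for sign
solutions. So a solution of the scheme, of either kind, restricts to a
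solution of the system. Conversely, a $\pm1$ solution of the system extends
by $Y_t=Y_0$. A real solution by affine functions extends to an additive
one by $Y_t=Y_0-t\theta$, with $\theta>0$ small.

(i) Take $W=\{0,1\}^\nu$ and unknowns $F_1,F_2,F_3$. One condition has the
terms $F_1(u),F_2(u),F_3(u)$ for all $u$. For $i=1,2,3$, another has the
terms $-F_i(u),-F_i(u')$ for all adjacent $u,u'$. A $\pm1$ solution is a
cover of the vertices by three stable sets.

(ii) Let $a$ have $m\ge1$ bits, and let $W$ be the set of binary words of
length at most $m$. Encode a word by the $2m$ bits ``its $i$th letter exists
and equals $\alpha$''. Every function of the length is affine in these
bits. Take unknowns $F,G,H$ with $G<|H|$ and
\begin{align*}
F(\emptyset)+F(\emptyset)&>0,\\
F(u0)-F(u)+G(u)+H(u)&>0 &&(|u|<m),\\
F(u1)-F(u)+G(u)-H(u)&>0 &&(|u|<m),\\
-F(u)-F(u)&>0 &&(|u|=m,\ \Psi(u,z)=1).
\end{align*}
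A $\pm1$ solution is given by $G=H=1$, with $F(u)=1$ only for the empty
word.

In a real solution one of $G(u)\pm H(u)$ is negative, so each word $u$ with
$|u|<m$ has an extension by one letter with a larger value of $F$. Starting
from the empty word, we reach a word $a$ of length $m$ with $F(a)>0$. Then
$\Psi(a,z)=0$ for all $z$.

Conversely, given such an $a$, put
\[
F(u)=1+|\{i\le|u|:u_i=a_i\}|-(m+1)\,|\{i\le|u|:u_i\ne a_i\}|
\]
and $G=m+1$. Put $H(u)=-m-\frac32$ if $|u|<m$ and $a_{|u|+1}=0$, and
$H(u)=m+\frac32$ otherwise. These functions are affine and $G<|H|$. The
left hand sides of the two middle conditions are $\frac12$ and $m+\frac32$
in some order. Finally, $F(\emptyset)=1$, and $F(u)\le-1$ for all $u\ne a$
of length $m$.
\end{proof}

\section{TDI Systems}\label{sec:tdi}

\begin{theorem}\label{thm:main}
\textup{(i)} Deciding whether $\Delta_\vc$ has a unimodular refinement is
NEXP-complete.

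\textup{(ii)} Deciding whether $\Delta_\vc$ has a regular unimodular
refinement is $\Sigma_2^p$-complete, even if it is known to have a
unimodular refinement.

Both statements remain true when $A$ is a $0,\pm1$ matrix, $\vc$ is an
integer vector written in unary, $Q_\vc$ is a full-dimensional polytope and
$\Delta_\vc$ has a unimodular cover, so that $\vy A\le\vc$ is TDI.
\end{theorem}

We turn a scheme into a bidirected system. Each symbol $j$ gets two centers
$j'$ and $j''$. The groups of $j$ are attached to $j''$. A new option $o_j$
of $j$ forms a group by itself and is attached to $j'$; it is not counted
as part of the labels. We add a conflict between any two options, old or
new, of distinct non-adjacent symbols. The edges between centers are as
follows.
\begin{itemize}
\item[--] Each symbol $j$ has a {\em window}, an arc from $j'$ to $j''$
with bounds $-1$ and $1$.
\item[--] A rule $k$ with scope $(j_1,\dots,j_p)$ has {\em links}. For each
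$i<p$ there is an arc from $j_i''$ to $j_{i+1}'$ and, unless $k$ is a fork,
also the reverse arc. In addition there is one {\em odd link}, with entry
$-\epsilon_k$ at both $j_p''$ and $j_1'$.
\end{itemize}
Number all links $1,\dots,m$, and give the $l$th the bounds $0$ and
$2^{l+1}$. Let $g_v$ be the signed sum of the window and the links at $v$,
and impose \eqref{eq:sel} with $U=2^{m+2}$ and $L=4U$. Then $|g_v|<U$, as
required.

For the rest of the section, $\vy A\le\vc$ is this system. On a fixed
template $U$ is a constant, so the entries of $\vc$ are at most linear in
the size of the scheme. The polyhedron $Q_\vc$ is bounded. By (c), every
option has a conflict. Hence all inequalities are strict at the point
\begin{equation}\label{eq:int}
\vy^0:\quad\text{windows $0$},\quad\text{feeders and links $1/d$},
\quad\text{all $\tau_{sr}=2U$}.
\end{equation}

The {\em block} of a label $u$ of $j$ is the node set
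$K(j,u):=\{j',j'',o_j\}\cup u$. The edges inside it are the window and the
feeders of its options, all of which are arcs. So the sum of the columns of
its nodes can be cancelled using bounds of the edges that leave it. This
gives a dependency $C_{j,u}$ with the following nonzero coordinates:
\begin{itemize}
\item[--] $1$ at the nodes of the block, and at the lower bounds of the
feeders that leave it;
\item[--] $-1$ at the bounds $\tau_{sr}\ge0$ with $s$ in the block;
\item[--] $N_{ve}$ at the lower bound of each link $e$ that meets a center
$v\in\{j',j''\}$.
\end{itemize}
These dependencies will carry the values $f_j(u)$. What matters is that
$C_{j,u}$ is the same vector in every rule and tuple in which the label
occurs.

\begin{lemma}\label{lem:cell}
Take a rule $k$ and a compatible tuple, and put $C_i=C_{j_i,u_i}$. There is
a cell $\sigma$ such that the dependencies supported in $\sigma$ are exactly
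the vectors $\sum t_iC_i$. The coordinate of this sum at the lower bound
$*$ of the odd link of $k$ is $-\epsilon_k(t_1+t_p)$. Each other coordinate
is one of the forms $0$, $\pm t_i$, $\pm(t_i-t_{i+1})$. The forms $t_i$,
$-t_i$ and $t_i-t_{i+1}$ all occur, and if $k$ is ordinary so do the forms
$t_{i+1}-t_i$.
\end{lemma}

\begin{proof}
Let $K$ be the union of the $p$ blocks; it contains no conflict. Set all
windows and links to $0$. For options $s\in K$ put $y_s=U$ and
$\tau_{sr}=0$. Set the other feeders to $0$ and split the other conflicts
evenly. This gives a feasible point $\vy$ whose tight nodes are exactly
those of $K$, and whose closed components are the blocks. All bounds in the
support of $C_i$ are tight. By Lemma~\ref{lem:bidir}(i),
$\sigma=\sigma(\vy)$ has the stated dependencies. The coordinates are read
from the list above, noting that by (a) a link of another rule has at most
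one end in $K$.
\end{proof}

\begin{lemma}\label{lem:sound}
If $\Delta_\vc$ has a unimodular refinement $T$, then the scheme has a sign
solution. If $T$ is regular, then the scheme has a real solution.
\end{lemma}

\begin{proof}
For a nonzero dependency $C$, the vectors $C^+$ and $C^-$ represent the same
point, so at most one of their supports belongs to $T$. Put $f_j(u)=1$ if
$\supp C_{j,u}^-\in T$, and $f_j(u)=-1$ otherwise.

Take $k$, a compatible tuple and $\sigma$ as in Lemma~\ref{lem:cell}. If
$\vx\in\N^n$ is supported in $\sigma$, then $\vx_T(A\vx)$ is integer, and by
\eqref{eq:cs} it is supported in $\sigma$. Since each $t_i$ occurs as a
coordinate, it follows that
\begin{equation}\label{eq:carrier}
\vx_T(A\vx)\in\vx+\Z C_1+\dots+\Z C_p.
\end{equation}

Let $k$ be ordinary, and put $D_i=\epsilon_kC_i$ and $D=\sum D_i$. The
{\em type} of a coordinate is its value in $\sum t_iD_i$, as a form in $t$.
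The type of $*$ is $-t_1-t_p$, and all the types $\pm t_i$ and
$\pm(t_i-t_{i+1})$ occur.

First take $\vx=D^--\ve_*$. As $D_*=-2$, it has the same support as $D^-$.
If $\vx+\sum t_iD_i\ge0$, then $t_1=\dots=t_p\ge0$ and $t_1+t_p\le1$. The
only integer solution is $t=0$, so \eqref{eq:carrier} gives
\begin{equation}\label{eq:forced}
\supp D^-\in T,\qquad \supp D^+\notin T.
\end{equation}

Next let $\vx^0$ have entry $2$ at $*$, entry $1$ at the coordinates of
types $-t_i$ and $t_{i+1}-t_i$, and $0$ elsewhere. Then
$\vx^0+\sum t_iD_i\ge0$ exactly when $1\ge t_1\ge\dots\ge t_p\ge0$. The
integer solutions give the vectors $\vx^i=\vx^0+D_1+\dots+D_i$ for
$0\le i\le p$. By \eqref{eq:carrier}, one of them has its support in $T$.
It is not $\vx^p$, because $\vx^p\ge D^+$. So it is $\vx^{i-1}$ for some
$1\le i\le p$. From $\vx^{i-1}+D_i\ge0$ we get $\vx^{i-1}\ge D_i^-$, and
hence $\supp D_i^-\in T$. For either sign of the rule, this implies
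$f_{j_i}(u_i)=\epsilon_k$. Thus $f$ is a sign solution.

Now let $T=\Delta_\vw$, and put instead $f_j(u)=\vw\cdot C_{j,u}$. For an
ordinary rule, \eqref{eq:forced} gives $\vw\cdot D>0$, which is
\eqref{eq:rule}. For a fork, suppose that $f_1\ge|f_2|$. Let $\vx$ be the
incidence vector of $\sigma\setminus\{*\}$. Any nonnegative vector
$\vx+t_1C_1+t_2C_2$ satisfies $t_1+t_2\ge0$ and $t_1-t_2\ge-1$, and its
$\vw$-cost is
\[
\vw\cdot\vx+\tfrac12(t_1+t_2)(f_1+f_2)+\tfrac12(t_1-t_2)(f_1-f_2).
\]
The choice $t=(-\frac12,\frac12)$ gives a nonnegative vector and attains
both lower bounds. This vector costs no more than $\vx_T(A\vx)$, so it
equals $\vx_T(A\vx)$. That contradicts \eqref{eq:carrier}.
\end{proof}

For the converse we have to control all cells, not only those of
Lemma~\ref{lem:cell}. This is the purpose of the windows and of the upper
bounds on the links. We regard a vector $\eta\in\R^V$ as a cost vector in
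$\R^n$ that is zero at the bounds, and write $\eta(K)=\sum_{v\in K}\eta_v$.

\begin{lemma}\label{lem:key}
Let $\vy\in Q_\vc$ and $\eta\in\R^V$. Let $\beta\subseteq\sigma(\vy)$ be a
non-unimodular basis whose incidence vector has minimum $\eta$-cost among
the representations of $\sum_{i\in\beta}\va_i$ supported in $\sigma(\vy)$.
Then there are a rule and a compatible tuple, with all its blocks in
$S(\vy)$, for which the numbers $f_i=\eta(K(j_i,u_i))$ violate
\eqref{eq:rule}.
\end{lemma}

\begin{proof}
Let $K\subseteq S(\vy)$ be the node set of the component given by
Lemma~\ref{lem:bidir}(ii). By Lemma~\ref{lem:sel}, each center in $K$ has
an option in $K$, and $K$ contains no conflict. Hence the symbols with a
center in $K$ are pairwise adjacent. By (b) they lie in the scope
$(j_1,\dots,j_p)$ of a rule $k$.

The only edge inside $K$ at an option is its feeder. So by (a) the cycle in
$K$ uses only windows and links of $k$. It contains the odd link, and the
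rest of it is a path from $j_1'$ to $j_p''$. Such a path passes through all
$2p$ centers of the scope. By Lemma~\ref{lem:sel}, $K$ is the union of the
blocks of a compatible tuple, and $g_v(\vy)=0$ at each of these centers.

Call a link {\em foreign} if it meets $K$ and belongs to another rule. By
(a) its other end is outside $K$. So it is not in $E_\beta$, and its value
is $0$ or its upper bound. Consider the equations
\[
g_{j_i''}(\vy)-g_{j_{i+1}'}(\vy)=0\quad(i<p),
\qquad g_{j_p''}(\vy)+g_{j_1'}(\vy)=0.
\]
In each of them the links of $k$ cancel, and the two windows contribute at
most $2$ in absolute value. The nonzero foreign links contribute a signed
sum of distinct powers of two, each at least $4$. Unless it is empty, such
a sum has absolute value at least $4$. Therefore all foreign links are
zero.

Adding the equations $g_v(\vy)=0$ over all $2p$ centers now shows that the
odd link $e$ of $k$ has $y_e=0$. If $k$ is a fork, the equations at $j_1'$
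and $j_1''$ show in turn that the window of $j_1$ is zero and that the
other link $e'$ of $k$ is zero. So the lower bounds of these links belong
to $\sigma(\vy)$.

By linear programming duality there is $\vz\in\R^E$ with
$\vz\cdot\va_i\le\eta_i$ for all $i\in\sigma(\vy)$, with equality on
$\beta$. Thus $\vz$ vanishes outside $E_\beta$, in particular on the edges
leaving $K$, and $(N\vz)_v=\eta_v$ for $v\in K$. Moreover $z_e\ge0$, and
$z_{e'}\ge0$ in the case of a fork. Summing over $K$ gives
\[
\epsilon_k(f_1+\dots+f_p)=-2z_e\le0.
\]
For a fork, summing over each block gives $f_1=z_e+z_{e'}$ and
$f_2=z_e-z_{e'}$, so $f_1\ge|f_2|$.
\end{proof}

\begin{lemma}\label{lem:complete}
The fan $\Delta_\vc$ has a unimodular cover. If the scheme has a sign
solution, then $\Delta_\vc$ has a unimodular refinement. If the scheme has
an additive real solution, then $\Delta_\vc$ has a regular unimodular
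refinement.
\end{lemma}

\begin{proof}
Let $\vy$ be a vertex of $Q_\vc$ and let $\eta\in\R^V$. For
$\vb\in\cone(A_{\sigma(\vy)})$, the representations $\vx$ of $\vb$
supported in $\sigma(\vy)$ satisfy
$(\vc-\vy^0A)\cdot\vx=(\vy-\vy^0)\cdot\vb$. By \eqref{eq:int} they form a
polytope. Select the one for which $(\eta\cdot\vx,x_1,\dots,x_n)$ is
lexicographically least. If $\vx$ is selected, then so is every $\vx'\ge0$
with $\supp\vx'\subseteq\supp\vx$, since a small multiple of an improving
direction for $\vx'$ would improve $\vx$. So the supports of the selected
vectors form a triangulation $T(\vy,\eta)$ of $A_{\sigma(\vy)}$. By
Lemma~\ref{lem:key}, it is unimodular provided that $\eta$ satisfies
\eqref{eq:rule} on every compatible tuple with blocks in $S(\vy)$.

For any $\vy\in Q_\vc$ let $J(\vy)=\{j:j''\in S(\vy)\}$. By
Lemma~\ref{lem:sel}, each $j\in J(\vy)$ has exactly one label $u_j(\vy)$
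contained in $S(\vy)$, and the symbols in $J(\vy)$ are pairwise adjacent.
Choose a rule $k(\vy)$ whose scope contains $J(\vy)$. By (a) it is unique
if $|J(\vy)|\ge2$. So there is at most one compatible tuple with blocks in
$S(\vy)$: its rule must be $k(\vy)$, and its labels must be the $u_j(\vy)$.

\smallskip
\noindent{\bf The cover.} Put $\eta=\epsilon_{k(\vy)}$ at all centers $j''$
and $\eta=0$ elsewhere. This satisfies \eqref{eq:rule} for $k(\vy)$, whether
or not it is a fork. So the cell of each vertex has a unimodular
triangulation, and together these give a cover.

\smallskip
\noindent{\bf Gluing.} Suppose that a vector $\eta^\vy$ is given for each
vertex. Suppose also that for any two vertices $\vy,\tilde\vy$ there is
$\kappa>0$ such that
\begin{equation}\label{eq:glue}
\eta^\vy\cdot C=\kappa\,\eta^{\tilde\vy}\cdot C
\ \text{ for all dependencies $C$ supported in }
\sigma(\vy)\cap\sigma(\tilde\vy).
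\end{equation}
If $\vb$ lies in the cones of both cells, then by \eqref{eq:cs} it has the
same representations in both, and these are supported in the intersection.
By \eqref{eq:glue} the two vertices select the same one. Hence the union
$T$ of all $T(\vy,\eta^\vy)$ is a triangulation of $A$ refining
$\Delta_\vc$.

\smallskip
\noindent{\bf Additive solutions.} Use at every vertex the same $\eta$,
equal to $\alpha_s$ at the options $s$ of the scheme and to $0$ elsewhere.
Then $\eta(K(j,u))=f_j(u)$, so $T$ is unimodular. It is regular because
$\vx_T(\vb)$ is the lexicographic minimizer of
$(\vc\cdot\vx,\eta\cdot\vx,x_1,\dots,x_n)$.

\smallskip
\noindent{\bf Sign solutions.} Given a sign solution $f$, put
\[
\eta^\vy_{j''}=M\,f_j(u_j(\vy))\qquad(j\in J(\vy)),
\]
and $\eta^\vy=0$ elsewhere. The positive factor $M$ is chosen as follows.
If $k(\vy)$ is ordinary with $p$ symbols, then $M=p$ when
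$f_j(u_j(\vy))=\epsilon_{k(\vy)}$, and $M=1$ otherwise. If $k(\vy)$ is a
fork, then $M=1$ for its first symbol and $M=2$ for its second. A
compatible tuple in $S(\vy)$ then satisfies \eqref{eq:rule}, since
$p-(p-1)>0$ and $1<2$. So every $T(\vy,\eta^\vy)$ is unimodular.

It remains to check \eqref{eq:glue}. The midpoint $\bar\vy$ of two vertices
has $\sigma(\bar\vy)=\sigma(\vy)\cap\sigma(\tilde\vy)$. A node tight at
$\bar\vy$ is tight at both vertices, and an edge free at either vertex is
free at $\bar\vy$. Therefore $S(\bar\vy)\subseteq S(\vy)\cap S(\tilde\vy)$,
and $u_j(\vy)=u_j(\tilde\vy)$ for all $j\in J(\bar\vy)$. If
$|J(\bar\vy)|\ge2$, then $k(\vy)=k(\tilde\vy)$ by (a), so $\eta^\vy$ and
$\eta^{\tilde\vy}$ agree on $S(\bar\vy)$. If $|J(\bar\vy)|\le1$, then on
$S(\bar\vy)$ they are either both zero, or both nonzero at a single node,
where they have the same sign. In all cases they are positive multiples of
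each other on $S(\bar\vy)$. By Lemma~\ref{lem:bidir}(i), the dependencies
in \eqref{eq:glue} vanish at all other nodes. This proves \eqref{eq:glue}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply the construction to the schemes of Proposition~\ref{prop:schemes}.
The resulting systems satisfy all the restrictions in the theorem. By
Lemmas~\ref{lem:sound} and~\ref{lem:complete}, a unimodular refinement
exists if and only if the scheme has a sign solution. This gives the
hardness in (i). For the schemes of Proposition~\ref{prop:schemes}(ii), the
same lemmas show that a unimodular refinement always exists, and that a
regular one exists if and only if $\exists a\,\forall z\ \Psi(a,z)=0$.
Membership in the two classes is Proposition~\ref{prop:upper} below.
\end{proof}

\section{Lattice Polytopes}\label{sec:poly}

\begin{theorem}\label{thm:poly}
Let $P$ be a full-dimensional $0$--$1$ polytope given by the list of its
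vertices. Deciding whether $P$ has a unimodular triangulation is
NEXP-complete, even if $P$ is known to have a unimodular cover. Deciding
whether $P$ has a regular unimodular triangulation is
$\Sigma_2^p$-complete, even if $P$ is known to have a unimodular
triangulation.
\end{theorem}

The proof uses two classical operations. The first is the lifting familiar
from the theory of integer rounding \cite[Theorem 22.18]{schrijver}. Let
$\hat A$ have the columns $(\va_i,c_i)$ for $i\in[n]$, and a last column
$(0,1)$ with index $n+1$.

\begin{lemma}\label{lem:lift}
Suppose that $\vc$ is integer and $\Delta_\vc$ has a unimodular cover. Then
$\hat A$ has a unimodular cover. It has a (regular) unimodular
triangulation if and only if $\Delta_\vc$ has a (regular) unimodular
refinement.
\end{lemma}

\begin{proof}
The representations of $(\vb,\gamma)$ are the vectors
$(\vx,\gamma-\vc\cdot\vx)$, where $\vx$ represents $\vb$ and
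$\vc\cdot\vx\le\gamma$. If there is one, then every optimum of
$\textup{LP}_{A,\vc}(\vb)$ gives one. So adding $n+1$ to each basis turns a
unimodular cover or refinement of $\Delta_\vc$ into a unimodular cover or
triangulation of $\hat A$. If the refinement is $\Delta_\vw$, the
triangulation is regular with cost vector $(\vw,0)$.

Conversely, let $\hat T$ be a unimodular triangulation of $\hat A$, and let
$T$ consist of its members that lie in cells of $\Delta_\vc$. Let
$\gamma(\vb)$ be the optimal value of $\textup{LP}_{A,\vc}(\vb)$. The
representations of $(\vb,\gamma(\vb))$ are the vectors $(\vx,0)$ with $\vx$
optimal. Hence $T$ is a refinement of $\Delta_\vc$, with
$(\vx_T(\vb),0)=\vx_{\hat T}(\vb,\gamma(\vb))$. The system is TDI, so
$\gamma(\vb)$ is an integer when $\vb$ is integer, and $T$ is unimodular.
If $\hat T$ is regular, then $\vx_T(\vb)$ is the unique minimizer of a fixed
cost among the $\vc$-optima, so $T$ is regular.
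\end{proof}

The second operation is the one-point suspension, see \cite{drs}. To
{\em split} the first column of $B=[\vb_1\cdots\vb_n]$ is to replace it by
the two {\em copies} $(\vb_1,-1)$ and $(0,1)$, and to replace every other
column $\vb_i$ by $(\vb_i,0)$. Call the result $B'$.

\begin{lemma}\label{lem:split}
If $B$ has a unimodular cover, so does $B'$. Moreover, $B'$ has a (regular)
unimodular triangulation if and only if $B$ has one.
\end{lemma}

\begin{proof}
The representations of $(\vb,\gamma)$ by $B'$ are exactly the vectors
\[
(x_1+\gamma^-,\,x_1+\gamma^+,\,x_2,\dots,x_n),
\]
where $\vx$ is a representation of $\vb-\gamma^-\vb_1$ by $B$. This
bijection preserves integrality when $\gamma$ is an integer, and $x_1>0$
exactly when both copies are in the support.

Given a unimodular triangulation $T$ of $B$, let $T'$ consist of the sets
that become members of $T$ when the pair of copies is replaced by $1$, or a
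lone copy is deleted. By the bijection, $T'$ is a unimodular triangulation
of $B'$. If $T$ is regular with costs $\vw$, then $T'$ is regular with costs
$(w_1,0,w_2,\dots,w_n)$. Conversely, given $T'$, let $T$ consist of the sets
that become members of $T'$ when $1$ is replaced by both copies. The case
$\gamma=0$ shows that $T$ is a unimodular triangulation. For regularity,
give column $1$ the sum of the costs of its copies.

For covers, replace $1$ by both copies in each basis that contains it, and
extend each other basis by either copy. The absolute determinants do not
change, and by the bijection the new bases cover $\cone(B')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Take a system constructed in Section~\ref{sec:tdi}, and replace $\vc$ by
$2d(\vc-\vy^0A)$, with $\vy^0$ as in \eqref{eq:int}. This does not change
$\Delta_\vc$. The new entries are polynomially bounded integers, each at
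least $2$.

Let $\vr_1,\dots,\vr_d$ and $\vq=(\vc,1)$ be the rows of $\hat A$, and let
$\Lambda$ be the lattice they generate. Put $\vm=2\vq+\vr_1$. Then
\begin{equation}\label{eq:basis}
\vm,\quad\vq,\quad\vq+\vr_2,\ \dots,\ \vq+\vr_d
\end{equation}
is a basis of $\Lambda$. The $\vr_i$ are $0,\pm1$ vectors with last entry
$0$. So the vectors in \eqref{eq:basis} lie between $0$ and $\vm$, and
$1\le q_i\le m_i-1$ for all $i$.

Split repeatedly until column $i$ of $\hat A$ has $m_i$ copies, and call the
resulting matrix $B$. Let $\pi$ be the map that adds up the coordinates of
the copies of each column. By induction on the number of splits, the rows
of $B$ are a basis of the lattice $\Lambda'$ of integer vectors that $\pi$
maps into $\Lambda$.

For ${\mathbf v}$ in \eqref{eq:basis}, let $[{\mathbf v}]$ be the $0$--$1$
vector with ones at the first $v_i$ copies of each column $i$. For each
$i$, choose a spanning tree of the complete bipartite graph between the
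first $q_i$ copies and the remaining ones. Its edges $\alpha\alpha'$, with
$\alpha$ among the first $q_i$ copies, give vectors
$\ve_{\alpha'}-\ve_\alpha$. Over all $i$ these form a basis of the integer
kernel of $\pi$. Hence the vectors $[{\mathbf v}]$, together with the
vectors $[\vq]+\ve_{\alpha'}-\ve_\alpha$, are a basis of $\Lambda'$. They
are $0$--$1$ vectors, and $[\vm]$ is the all-ones vector.

The matrix $B^*$ with these rows is obtained from $B$ by a unimodular change
of coordinates. Its columns are distinct, because every dependency is
constant on the $m_i\ge2$ copies of each column. Deleting the all-ones row
leaves the vertices of a full-dimensional $0$--$1$ polytope $P$, and such a
polytope has no other lattice points. The construction takes polynomial
time. The theorem now follows from Lemmas~\ref{lem:lift}
and~\ref{lem:split} and Theorem~\ref{thm:main}.
\end{proof}

Since $B^*$ has an all-ones row, the system $\vy B^*\le{\mathbf 1}$ has the
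same normal fan as $\vy B^*\le0$. So Theorem~\ref{thm:main} also holds for
TDI systems with a $0$--$1$ matrix and right hand side ${\mathbf 1}$. These
differ in form from set packing systems only by the absence of the
constraints $\vy\ge0$. With those constraints, a TDI system always has a
regular unimodular refinement \cite[Theorem 3.1]{os}.

Two further consequences come from standard translations. If $A$ has an
all-ones row and its columns generate $\Z^d$, then its toric ideal has a
square-free monomial initial ideal exactly when $A$ has a regular
unimodular triangulation \cite[Corollary 8.9]{stu}. Unimodular
triangulations of $P$ correspond to toric crepant resolutions of the affine
toric variety of the cone over $P$, and regular ones to projective
resolutions \cite[\S1.2.4]{hpps}.

\begin{corollary}
Given a $0$--$1$ matrix with an all-ones row whose columns generate $\Z^d$,
it is $\Sigma_2^p$-complete to decide whether its toric ideal has a
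square-free monomial initial ideal. For the Gorenstein toric singularities
defined by $0$--$1$ polytopes, the existence of a toric crepant resolution
is NEXP-complete, and that of a projective one is $\Sigma_2^p$-complete.
\end{corollary}

\section{Computation}\label{sec:computation}

We finish with the upper bounds, which come from the obvious search
procedures, and with what the results mean for algorithms.

\begin{proposition}\label{prop:upper}
For integer $A$ and $\vc$ written in binary, the existence of a unimodular
refinement of $\Delta_\vc$ is in NEXP, and the existence of a regular one is
in $\Sigma_2^p$.
\end{proposition}

\begin{proof}
For the first claim, guess a nonempty list of at most $2^n$ bases. Check
that each listed $\beta$ is unimodular and lies in a cell, that is,
$\vc_\beta A_\beta^{-1}\in Q_\vc$. For each pair, check by linear
programming that no vector has different representations in the two bases.
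The cones then form a fan. This fan covers $\cone(A)$ exactly when every
facet of a listed cone either lies in the boundary of $\cone(A)$ or is a
facet of another listed cone \cite[\S4.5]{drs}. All these checks take
exponential time.

The vectors $\vw$ that give a fixed regular triangulation are described by
strict homogeneous linear inequalities, which say that the reduced costs
are positive. Each inequality has polynomial size, so some solution has
polynomial size \cite[Chapter 10]{schrijver}. Guess such a $\vw$ and check
that $Q_\vw\ne\emptyset$. Then check, for all bases $\beta$ with
$\vw_\beta A_\beta^{-1}\in Q_\vw$, that no inequality outside $\beta$ is
tight at this point, that $\beta$ is unimodular, and that
$\vc_\beta A_\beta^{-1}\in Q_\vc$.
\end{proof}

The first argument also applies to an arbitrary full-dimensional lattice
polytope with vertices written in binary. Its number of lattice points is
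at most exponential, and so is its normalized volume, which is the number
of simplices to be guessed. The problem is therefore NEXP-complete in that
generality too.

\begin{corollary}\label{cor:nocert}
The set of $0$--$1$ polytopes that have a unimodular triangulation belongs
neither to NP nor to coNP. The same is true of the set of systems whose
normal fan has a unimodular refinement.
\end{corollary}

\begin{proof}
Membership in NP would give $\mathrm{NP}=\mathrm{NEXP}$, contrary to the
nondeterministic time hierarchy theorem \cite{sfm}. Membership in coNP would
give $\mathrm{NP}\subseteq\mathrm{NEXP}\subseteq\mathrm{coNP}$. Then
$\mathrm{NP}=\mathrm{coNP}$, and we reach the same contradiction.
\end{proof}

Thus any collection of constructions whose applicability has short,
efficiently checkable proofs misses some polytopes that have a unimodular
triangulation. Likewise, any such collection of obstructions misses some
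polytopes that have none.

Unless $\mathrm P=\mathrm{NP}$, Problems 3.2 and 3.3 of \cite{os} both have
negative answers. This does not exclude the geometric test for perfection
sought there, but such a test has to use more about set packing than the
unimodularity of the perturbed fan. Of the four properties displayed in the
introduction, one remains to be classified. It lies in $\Pi_2^p$, and our
construction cannot show it to be hard, since all the fans of
Section~\ref{sec:tdi} have it.

\begin{problem}
Is it $\Pi_2^p$-complete to decide whether $\Delta_\vc$ has a unimodular
cover?
\end{problem}

\end{document}
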